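# How Efficient Can a Fair Fee Be? Recall and Regret in the Santa Fe Bar Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much efficiency entry fees can guarantee in the Santa Fe bar problem (SFBP) when all that is known of the $N$ agents is that their values lie in $[0,1]$ and their average external regret vanishes. The capacity is a fixed fraction of $N$. We consider all time-invariant mechanisms that treat the agents symmetrically, depend on the last $k$ weeks of play, and keep the effective price of attending bounded by a sufficiently large constant. The least worst-case loss of welfare per week is shown to be
$$\Theta\big((N^2/k)^{1/3}+\sqrt{N\ln N}\big).$$
In particular, fees that depend only on the current week lose order $N^{2/3}$ against some no-regret learners, although such fees can hold every Nash equilibrium of the weekly game to $O(\sqrt{N\ln N})$. A recall of order $\sqrt N/(\ln N)^{3/2}$ weeks is necessary and sufficient to close the gap. The lower bound holds even if all agents have the same value. The matching mechanism handles unequal values, observes only attendance, and balances its budget every week, though its fee is sometimes negative.

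## 1. Introduction

In Arthur's bar problem [2], each of $N$ agents decides every week whether to visit a bar of capacity $c$. A visit is worthwhile only if at most $c$ agents attend. The paper [1], which is our starting point, argues that rational learning fails in this game, and reports that simple no-regret learners settle near a fair but inefficient equilibrium. Its remedy is to charge a flat fee at the door and hand the proceeds to those who stay home (see also [4]). In its simulations, which use one algorithm and one common value for a visit, efficiency tends to 100% as $N$ grows.

We ask how far this remedy can be improved. A designer would like a guarantee that covers every no-regret algorithm and does not require knowing the agents' values.

The following informal argument suggests the obstacle. Let the fee depend on attendance, and suppose the designer will tolerate about $w$ empty seats. Since values are unknown, the price must climb through their whole range within these $w$ seats. Hence some seat costs about $1/w$ more than the previous one. If attendance stops just short of that seat, those inside pay the lower price, while those outside would pay the higher one. Together the agents accumulate negative regret at a rate of about $N/w$ per week.

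This credit can be spent on crowding the bar, which takes only about $w$ extra visitors. So agents without regret can crowd the bar in a fraction $N/w^2$ of the weeks, at a cost of order $N$ each time. The loss is about $w+N^2/w^2$, which is at least of order $N^{2/3}$.

We prove this bound and determine how much the designer gains by remembering past weeks. Let the values lie in $[1-\Delta,1]$, let the mechanism recall $k$ weeks, let prices be at most $G\ge32$ in absolute value, and let regret grow at rate at most $\varepsilon\le 1/G$. For a capacity proportional to $N$, the optimal worst-case loss of a symmetric, time-invariant mechanism is of order
$$\Phi=\Big(\frac{\Delta N^2}{kG}\Big)^{1/3}+\sqrt{N\ln N}+N\sqrt{\frac{\varepsilon}{G}}. \tag{1}$$
The first term is our main contribution. The second is the familiar safety margin against independent demand, which also appears in posted pricing [6].

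### 1.1 Game-Theoretic Implications

Blum *et al.* [3] proposed judging a game by its worst no-regret outcome, and found that in several classes of games this matches the Nash price of anarchy. For congestion games with nondecreasing, semi-convex costs, Paccagnan and Gairing [11] compute taxes from the instance and obtain the same guarantee for Nash equilibria and for no-regret play.

The externality in SFBP is a step function, which lies outside that class. Here the two benchmarks separate. With bounded prices and no recall of past weeks, the best guarantee is $\Theta(\sqrt{N\ln N})$ over Nash equilibria and $\Theta(N^{2/3})$ over correlated equilibria.

Our lower bound uses two known tools: linear programming duality for equilibrium welfare, as in Nadav and Roughgarden [10], and scripted no-regret learners, as in Monnot and Piliouras [9]. The new step is a reduction. Against random rotas of period $k$, any symmetric mechanism with recall $k$ behaves like a one-week mechanism with $kN$ players.

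### 1.2 Computer Science Implications

Zhang *et al.* [15] steer no-regret learners to a chosen pure equilibrium by means of individual payments. Their error is proportional to the square root of the regret rate, as is the last term of (1). In SFBP, such steering amounts to naming the agents who may attend, which symmetry forbids.

Prices that respond to past load are standard in network congestion control [7], and have recently been proposed for SFBP [12]. We know of no earlier bound relating the length of the price history to welfare under no-regret play. Our mechanism averages past attendance with the weights of the Fejér kernel, and uses the positivity of that kernel much as passivity is used in flow control [14].

### 1.3 Economic Implications

In the first term of (1), recall and the size of prices enter only through the product $kG$. Records can therefore substitute for large fines. Records of who attended are worth no more than attendance counts, up to constants: the lower bound allows the former, while the matching mechanism uses only the latter. That mechanism also gives each agent, up to $O(\Phi/N)$, the payoff she would expect from a lottery for the $c$ seats.

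## 2. Formalization

Fix $\rho\in(0,1)$ and let $c=\lfloor\rho N\rfloor$. Throughout, $N$ is sufficiently large in terms of $\rho$, and implied constants depend only on $\rho$.

Player $n$ has value $\alpha_n\in[1-\Delta,1]$, where $0\le\Delta\le1$. She chooses $s_n=1$ (go) or $s_n=0$ (stay home), and the attendance is $s=\sum_n s_n$. As in [1], her payoff before transfers is $s_n(\alpha_n-E(s))$, where $E(s)=\mathbf 1[s>c]$. The game is *uniform* if all values are equal.

The largest possible welfare, OPT, is the sum of the $c$ largest values. The *loss* in a week is
$$\ell=\mathrm{OPT}-\sum_n s_n(\alpha_n-E(s)).$$

**Definition 2.1** A *mechanism with recall $k\ge1$* is a collection of functions $x_n:\{0,1\}^{k\times N}\to\mathbb R$. In week $t$, player $n$ pays $x_n(Z^t)$, where the rows of $Z^t$ are the action profiles of weeks $t-k+1,\dots,t$. Rows before week 1 are zero. The mechanism is *fair* iff, for all players $n$ and $m$, some renaming of the players takes $n$ to $m$ and turns $x_n$ into $x_m$.

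A mechanism may depend on $N,c,\Delta$ and $\varepsilon$, but not on the values. It has no calendar and issues no recommendations. The case $k=1$ covers fees that depend only on the current week.

**Definition 2.2** The *price* faced by player $n$ is
$$g_n(Z)=E\Big(1+\sum_{m\ne n}s_m\Big)+x_n(Z^{n\to1})-x_n(Z^{n\to0}),$$
where $(s_m)$ is the last row of $Z$, and $Z^{n\to a}$ is $Z$ with her current action set to $a$. The mechanism has *stakes at most $G$* iff $|g_n(Z)|\le G$ for all $n$ and $Z$.

Thus going pays $\alpha_n-g_n$ more than staying home, and $g_n$ does not depend on player $n$'s current action.

**Definition 2.3** The *regret* of player $n$ is
$$R_n(T)=\max_{a\in\{0,1\}}\sum_{t=1}^T(a-s_n^t)\big(\alpha_n-g_n(Z^t)\big).$$
A sequence of play has *regret rate $\varepsilon$* iff $\limsup_T R_n(T)/T\le\varepsilon$ for every $n$.

This is ordinary external regret. Each week's alternative is evaluated with the past and the other players' actions held fixed. When given these counterfactual payoffs, exponential weights [5] with a suitably decreasing learning rate has regret rate $0$ almost surely.

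**Definition 2.4** The *worst-case loss* of a mechanism is the supremum of $\limsup_T\frac1T\sum_{t\le T}\ell^t$, taken over all values in $[1-\Delta,1]$ and all plays with regret rate $\varepsilon$.

We assume throughout that $G\ge1$ and $0\le\varepsilon\le1/G$.

## 3. An Example: The Flat Fee

Take the setting of Figure 3 in [1], with all values equal to $1$ and $c=\rho N$. Charge the fee $1-\rho$, which is the limiting optimal fee reported there for $\rho=0.6$. If $\lambda\le N-2$ other players attend, the price is
$$\mathbf 1[\lambda\ge c]+\frac{N-c}{N-\lambda}.$$

Let the bar be empty in a fraction $1-\rho$ of the weeks and exactly full in the rest, with the seats rotating evenly. Each visit has price below $1$, so no player would do better by always staying home. A player who always went would gain $\rho$ in each empty week. She would lose $1$ in each full week in which she now stays home. Her average gain would be $(1-\rho)\rho-\rho(1-\rho)=0$.

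**Remark 3.1** With $\rho=0.6$ and fee $0.4$, there is a play with regret rate $0$ whose efficiency is 60%, however large $N$ is.

## 4. A Preliminary Result

In Sections 4–6, fix a fair mechanism with recall $k$ and stakes at most $G$. It need not balance its budget. We use only uniform games whose value $\alpha$ lies in $I=[1-\Delta/2,1]$. Let $L$ be the worst-case loss over these games.

Since $\Phi\le3N$, there is nothing to prove if $L\ge c/4$. **We therefore assume $L<c/4$.** In these games $\ell(s)=\alpha(c-s)+sE(s)$ with $\alpha\ge1/2$, so
$$\ell(s)\ge\tfrac12(c-s)\qquad\text{and}\qquad \ell(s)\ge c\,\mathbf 1[s>c]. \tag{2}$$

Put $M=kN$. For $0\le j<M$, let $\gamma(j)$ be the mean of $g_n(Z)$ when the $M-1$ entries other than player $n$'s current action contain exactly $j$ ones, placed uniformly at random. By fairness, $\gamma$ does not depend on $n$. It does not depend on $\alpha$ either, and $|\gamma|\le G$.

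Now let $Z$ be uniform among the arrays with exactly $j$ ones, and let $\Lambda(j)$ be the expected loss of its last row. Each player attends in that row with probability $j/M$. Her expected one-week regrets, against staying home and against going, are
$$r_0(j)=\frac jM\big(\gamma(j-1)-\alpha\big),\qquad r_1(j)=\Big(1-\frac jM\Big)\big(\alpha-\gamma(j)\big),$$
with $r_0(0)=r_1(M)=0$. These are the regrets of a one-week game with $M$ players and price schedule $\gamma$.

**Lemma 4.1** *Let $\mu$ be a distribution on $\{0,\dots,M\}$ with $\mathbb E_\mu r_0\le\varepsilon$ and $\mathbb E_\mu r_1\le\varepsilon$. Then some play with regret rate $\varepsilon$ has average loss converging to $\mathbb E_\mu\Lambda$.*

**Proof 4.2** Give each array $Z$ with $j$ ones the probability $\nu(Z)=\mu(j)/\binom Mj$. Play proceeds in stages $i=1,2,\dots$. In stage $i$, take each array $Z$ in turn and play its rows in order, $\lfloor i\nu(Z)\rfloor$ times over.

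While $Z$ is being repeated, the window $Z^t$ runs through the $k$ cyclic shifts of the rows of $Z$. The number of exceptional weeks in a stage is bounded independently of $i$. The distribution $\nu$ is invariant under cyclic shifts. Stage lengths grow linearly, so an unfinished stage is a vanishing fraction of the elapsed time. Hence the empirical distribution of $Z^t$ converges to $\nu$. Weekly loss and weekly regret are functions of $Z^t$, and the claim follows. $\square$

This play is generated by legitimate learning algorithms. Each player follows the script as long as her observed payoff differences agree with it. If they ever disagree, she switches permanently to a standard no-regret algorithm. This rule has regret rate $\varepsilon$ in every bounded environment.

We next average over independent play. Write
$$P(q)=\mathbb E\,\gamma(\mathrm{Bin}(M-1,q)),\qquad \bar\ell(q)=\mathbb E\,\ell(\mathrm{Bin}(N,q)).$$
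If $\mu=\mathrm{Bin}(M,q)$, the entries of $Z$ are independent, and therefore
$$\mathbb E_\mu\Lambda=\bar\ell(q),\qquad \mathbb E_\mu r_0=q\,(P(q)-\alpha),\qquad \mathbb E_\mu r_1=(1-q)(\alpha-P(q)). \tag{3}$$

**Lemma 4.3** *For each $\alpha\in I$ there exist $A>0$ and $p\in[0,1]$ such that*
$$\Lambda(j)+A\varepsilon\le L+A\big[(1-p)\,r_0(j)+p\,r_1(j)\big]\qquad(0\le j\le M), \tag{4}$$
$$\bar\ell(q)+A\varepsilon\le L+A\,(q-p)\big(P(q)-\alpha\big)\qquad(0\le q\le1). \tag{5}$$

**Proof 4.4** Consider the linear program that maximizes $\mathbb E_\mu\Lambda$ subject to the two constraints of Lemma 4.1. It is feasible by (3): take $q=0$ if $P(0)\ge\alpha$, take $q=1$ if $P(1)\le\alpha$, and otherwise solve $P(q)=\alpha$. By Lemma 4.1, its value is at most $L$.

Duality gives $u,v\ge0$ such that
$$\Lambda(j)+(u+v)\varepsilon\le L+u\,r_0(j)+v\,r_1(j)\quad\text{for all }j.$$
Since $\Lambda(M)\ge c>L$, we have $u+v>0$. Setting $A=u+v$ and $p=v/A$ gives (4). Averaging (4) by means of (3) gives (5). $\square$

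## 5. A First Negative Result

We first derive the two terms of (1) that no finite recall can remove.

**Lemma 5.1** *Let $\alpha\in I$.*

*(a) If attendance has mean $m$ and variance at most $N/4$, then the expected loss is at least $(c-m)/2$. If also $m\ge c+\sqrt N$, it is at least $3c/4$.*

*(b) Uniformly in $q$, $\bar\ell(q)=\Omega(\sqrt{N\ln N})$.*

**Proof 5.2** Part (a) follows from (2) and Chebyshev's inequality.

For (b), define $q_0$ by $Nq_0=c-\frac12\sqrt{\rho(1-\rho)N\ln N}$. If $q\le q_0$, apply (a). If $q\ge q_0$, then $\bar\ell(q)\ge c\Pr[\mathrm{Bin}(N,q_0)>c]$. The threshold $c$ lies $(\frac12+o(1))\sqrt{\ln N}$ standard deviations above the mean. By the Berry–Esseen theorem, the probability is $N^{-1/8+o(1)}+O(N^{-1/2})$. Hence $\bar\ell(q)\ge N^{7/8-o(1)}$ in this case. $\square$

**Theorem 5.3** *Every fair mechanism with finite recall and stakes at most $G$ has*
$$L=\Omega\big(\sqrt{N\ln N}+N\sqrt{\varepsilon/G}\big).$$

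**Proof 5.4** Fix $\alpha\in I$, with $A$ and $p$ as in Lemma 4.3. Setting $q=p$ in (5) gives
$$\bar\ell(p)+A\varepsilon\le L. \tag{6}$$
By Lemma 5.1(b), $L=\Omega(\sqrt{N\ln N})$. In particular, $L\ge\sqrt N$. By Lemma 5.1(a),
$$c-2L\le Np<c+\sqrt N. \tag{7}$$

Now set $q=(c+\sqrt N)/N$ in (5). Then $\bar\ell(q)\ge3c/4$, $\;0<q-p\le3L/N$, and $P(q)-\alpha\le G$. Since $L<c/4$, we obtain $c/2\le3ALG/N$, that is,
$$A\ge\frac{cN}{6LG}. \tag{8}$$
Finally, (6) gives $A\varepsilon\le L$, so $L^2\ge\varepsilon cN/(6G)$. $\square$

## 6. A Second Negative Result

So far one value of $\alpha$ has sufficed. We now use the fact that the same schedule $\gamma$ must serve every $\alpha\in I$.

**Theorem 6.1** *Every fair mechanism with recall $k$ and stakes at most $G$ has*
$$L=\Omega\Big(\big(\Delta N^2/(kG)\big)^{1/3}\Big).$$

**Proof 6.2** Apply (4) with $j=0$ and $\alpha=1-\Delta/2$. Since $\Lambda(0)\ge c/2>L$, we must have $r_1(0)>0$, so $\gamma(0)<1-\Delta/2$. Similarly, (4) with $j=M$ and $\alpha=1$ gives $r_0(M)>0$, so $\gamma(M-1)>1$.

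Call $j\in\{1,\dots,M-1\}$ a *crossing* if $\gamma(j-1)\le\alpha\le\gamma(j)$ for some $\alpha\in I$. The intervals $[\gamma(j-1),\gamma(j)]$ of the crossings cover $I$. Hence
$$\frac\Delta2\le\sum_{\text{crossings }j}\big(\gamma(j)-\gamma(j-1)\big). \tag{9}$$
We bound the number of terms and the size of each. Fix a crossing $j$, a corresponding $\alpha$, and the $A$ and $p$ that Lemma 4.3 supplies for this $\alpha$. These satisfy (7) and (8).

*There are few crossings.* Both $r_0(j)$ and $r_1(j)$ are nonpositive, so (4) gives $\Lambda(j)\le L$. The attendance in the last row is hypergeometric, with mean $j/k$ and variance at most $N/4$. By Lemma 5.1(a),
$$c-2L\le j/k<c+\sqrt N. \tag{10}$$
Since $L\ge\sqrt N$, there are at most $3kL+1\le4kL$ crossings.

*Each crossing is small.* Let $\delta=\min(\rho,1-\rho)/4$. By (7), (10) and $L<c/4$, both $p$ and $j/M$ lie in $[\delta,1-\delta]$. Therefore
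$$(1-p)\,r_0(j)+p\,r_1(j)\le-\delta^2\big(\gamma(j)-\gamma(j-1)\big).$$
The left side of (4) is nonnegative, so (8) yields
$$\gamma(j)-\gamma(j-1)\le\frac{L}{\delta^2A}\le\frac{6GL^2}{\delta^2cN}.$$

Substituting both bounds into (9) gives $L^3\ge\delta^2\Delta cN/(48kG)$. $\square$

## 7. A Fair and Efficient Mechanism

We now construct a mechanism that matches these bounds. It retains the form proposed in [1]: visitors pay a common fee, which is shared equally among the others.

Given a function $\varphi$ of the attendance $s$, let
$$\text{each visitor pay }\ \frac{N-s}{N-1}\,\varphi(s),\qquad\text{and each other player receive }\ \frac{s}{N-1}\,\varphi(s). \tag{11}$$
The budget balances for every $s$. If $\lambda$ other players attend, the price is $\mathbf 1[\lambda\ge c]+H\varphi(\lambda)$, where
$$H\varphi(\lambda)=\frac{(N-1-\lambda)\,\varphi(\lambda+1)+\lambda\,\varphi(\lambda)}{N-1}$$
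is a weighted average of $\varphi(\lambda)$ and $\varphi(\lambda+1)$.

The players of Section 3 exploited the jump in the price at $\lambda=c$, so we first cancel that jump. Budget balance leads to alternating signs here, as it does in the theory of Groves mechanisms [13]. Let $d=\lceil\sqrt N\rceil$.

**Lemma 7.1** *There is a function $\psi$, with $|\psi|\le61$ and $\psi(\lambda)=0$ for $\lambda\le c-d$, such that*
$$e(\lambda)=\mathbf 1[\lambda\ge c]-H\psi(\lambda)$$
*satisfies $|e|\le60/\sqrt N$ and vanishes for $|\lambda-c|>d$.*

**Proof 7.2** Take $\psi(\lambda)=\mathbf 1[\lambda>c]+\chi(\lambda)$. Then
$$e(\lambda)=\frac{c}{N-1}\,\mathbf 1[\lambda=c]-H\chi(\lambda).$$
We obtain $\chi$ by tapering a solution $u$ of the recurrence
$$(N-1-\lambda)\,u(\lambda+1)+\lambda\,u(\lambda)=0.$$

**Case 7.2.1** Assume $c\le N/2$. Start from $u(c+1)=c/(N-1-c)$ and run the recurrence upward. Set $\chi(c+1+i)=(1-i/d)\,u(c+1+i)$ for $0\le i\le d$, and $\chi=0$ elsewhere.

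**Case 7.2.2** Assume $c>N/2$. Start from $u(c)=1$ and run the recurrence downward. Set $\chi(c-i)=(1-i/d)\,u(c-i)$ for $0\le i\le d$, and $\chi=0$ elsewhere.

In both cases, each value of $|u|$ used is a product of at most $d+1$ factors, each at most $(N/2+d)/(N/2-d-1)$. Hence $|u|\le\exp(4+o(1))\le60$. Also $H\chi(c)=c/(N-1)$, so $e(c)=0$. Along the taper, the recurrence cancels everything except the change of $1/d$ in the tapering factor, so $|H\chi|\le60/d$ there. Everywhere else $H\chi=0$. $\square$

Assume $32\le G\le N$. Let $w\ge30\sqrt{N\ln N}$ be an integer with $6w\le c$. Put
$$s_-=c-6w,\qquad s_+=c-w,$$
and let $\hat s$ be the point of $[s_-,s_+]$ nearest to $s$. The fee is built from a *ramp*
$$y(s)=1+\frac{\Delta}{w}\,(\hat s-c+3w)\in[-2,3]$$
and a *barrier* $b=b_+-b_-$, where
$$b_\pm(s)=\frac G2\min\Big\{1,\ \exp\Big(\pm\frac{w\,(s-s_\pm)}{8N}\Big)\Big\}.$$
The ramp rises from $1-\Delta$ at $c-4w$ to $1$ at $c-3w$. It is averaged over time with the Fejér weights
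$$a_0=\frac1k,\qquad a_i=\frac{2(k-i)}{k^2}\quad(1\le i<k),$$
which sum to $1$.

**Definition 7.3** The *averaged fee with margin $w$* applies (11) in week $t$ with $\varphi^t=f^t-\psi$, where
$$f^t(s)=a_0\,y(s)+\sum_{i=1}^{k-1}a_i\,y(s^{t-i})+b(s).$$

This mechanism is fair and has recall $k$. Its prices are
$$g_n^t=Hf^t(s^t-s_n^t)+e(s^t-s_n^t),$$
so its stakes are at most $G/2+4\le G$. The fee may be negative; in particular, visits are subsidized when attendance is very low.

We record three estimates. Since $f^t$ is nondecreasing, at $s=s^t$ we have
$$|g_n^t-f^t(s)|\le\frac{2\Delta}{kw}+b(s+1)-b(s-1)+\frac{60}{\sqrt N}\,\mathbf 1[s\ge s_+]. \tag{12}$$
Since $\ln b_\pm$ is Lipschitz with constant $w/(8N)\le1/48$,
$$N\,|b_\pm(s+1)-b_\pm(s-1)|\le\tfrac w2\,b_\pm(s). \tag{13}$$
Since $G\le N$ and $w^2\ge900N\ln N$,
$$b_+(s)\le\tfrac1N\ \text{ for }s\le c-2w,\qquad b_-(s)\le\tfrac1N\ \text{ for }s\ge c-5w. \tag{14}$$

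## 8. A Positive Result

**Theorem 8.1** *Let $G\ge32$ and $\varepsilon\le1/G$. There is a fair, budget-balanced mechanism with recall $k$ and stakes at most $G$, whose fee depends only on attendance counts, with the following properties. For all values in $[1-\Delta,1]$ and every play with regret rate $\varepsilon$:*

*(a) the long-run average loss is $O(\Phi)$;*

*(b) the long-run average payoff of each player $n$, transfers included, is at least $(c\alpha_n-O(\Phi))/N$.*

**Proof 8.2** If $G>N$, replace $G$ by $N$. This changes $\Phi$ by at most a constant factor. Let $w=\lceil30\Phi\rceil$. If $6w>c$, charge no fees. The loss is then at most $2N=O(w)$, and each player earns at least $-\varepsilon\ge-w/N$, which proves both claims. Otherwise use the averaged fee with margin $w$.

*Step 1: a market-clearing benchmark.* Let $\lambda^*$ be the largest real $\lambda\in[c-4w,c-3w]$ with $\lambda\le\#\{n:\alpha_n\ge y(\lambda)\}$. The set of such $\lambda$ is closed and contains $c-4w$. Put $\theta^*=y(\lambda^*)\in[0,1]$.

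We have $\#\{n:\alpha_n>\theta^*\}\le\lambda^*$. This is trivial if $\lambda^*=c-3w$, and otherwise follows from maximality. We can therefore choose $q_n\in[0,1]$ with sum $\lambda^*$ such that $q_n=1$ if $\alpha_n>\theta^*$ and $q_n=0$ if $\alpha_n<\theta^*$. In each week, set
$$D=\sum_n(s_n-q_n)(\theta^*-\alpha_n)\ge0,\qquad Y=|s-\lambda^*|\,\big(b_+(s)+b_-(s)\big)\ge0.$$

Call a week *extreme* if $s\le s_-$ or $s\ge s_+$, and let $X$ be the indicator of this event. In an extreme week,
$$|s-\lambda^*|\ge2w\qquad\text{and}\qquad Y\ge\tfrac G2\,|s-\lambda^*|\ge Gw. \tag{15}$$
Since $\mathrm{OPT}\le\theta^*c+\sum_nq_n(\alpha_n-\theta^*)$, the weekly loss satisfies
$$\ell\le D+\theta^*(c-s)+sE(s)\le D+6w+NX. \tag{16}$$

*Step 2: the barrier.* We claim that
$$(s-\lambda^*)\,b(s)-N\,[b(s+1)-b(s-1)]\ge\tfrac12Y-3. \tag{17}$$
By (13), $b_+$ contributes at least $(s-\lambda^*-w/2)\,b_+(s)$ to the left side. If $s\ge\lambda^*+w$, this is at least $\frac12|s-\lambda^*|\,b_+(s)$. Otherwise $b_+(s)\le1/N$ by (14), so the contribution is at least
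$$-1\ge\tfrac12|s-\lambda^*|\,b_+(s)-\tfrac32.$$
The argument for $b_-$ is symmetric, and adding the two bounds gives (17).

*Step 3: the averaged ramp.* Put $z_t=\hat s^t-\lambda^*$, so that $|z_t|\le3w$, and put $\theta^t=\sum_{i=0}^{k-1}a_i\,y(s^{t-i})$. Then $f^t(s^t)=\theta^t+b(s^t)$ and
$$\theta^t-\theta^*=\frac\Delta w\sum_{i=0}^{k-1}a_iz_{t-i}\in[-3,3].$$
Let $Q_t=z_t(\theta^t-\theta^*)$. Every finitely supported sequence $(v_t)$ satisfies
$$\sum_tv_t\sum_{i=0}^{k-1}a_iv_{t-i}=\frac1{k^2}\sum_t(v_t+\dots+v_{t-k+1})^2\ge0.$$
Apply this with $v_t=z_t$ for $1\le t\le T$ and $v_t=0$ otherwise. Only the first $k-1$ weeks are affected by the truncation, so
$$\sum_{t=1}^TQ_t\ge-9kw. \tag{18}$$

*Step 4: regret.* In week $t$, with $s=s^t$, we have
$$\sum_n(s_n-q_n)(g_n-\alpha_n)=D+(s-\lambda^*)\big(f^t(s)-\theta^*\big)+\sum_n(s_n-q_n)\big(g_n-f^t(s)\big).$$
By (12), (17) and $|\theta^t-\theta^*|\le3$, the right side is at least
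$$D+Q_t-3|s-\hat s|+\tfrac12Y-3-\frac{2N\Delta}{kw}-60\sqrt N\,X.$$
The quantity $3|s-\hat s|+60\sqrt N\,X$ vanishes unless the week is extreme. In an extreme week it is at most $4|s-\lambda^*|\le Y/4$, by (15) and $G\ge32$. Hence
$$\sum_n(s_n-q_n)(g_n-\alpha_n)\ge D+\tfrac14Y+Q_t-\frac{2N\Delta}{kw}-3.$$

Summed over $t\le T$, the left side is at most $\sum_nR_n(T)$, because each $q_n$ is a mixture of the two fixed actions. Write $\langle\cdot\rangle$ for the upper limit of time averages. By (18),
$$\big\langle D+\tfrac14Y\big\rangle\le\xi:=N\varepsilon+\frac{2N\Delta}{kw}+3.$$
Since $w\ge30\Phi$ and $\varepsilon\le\sqrt{\varepsilon/G}$, we have $\xi\le w/2$. By (15),
$$N\langle X\rangle\le\frac{4N\xi}{Gw}=\frac{4N^2\varepsilon}{Gw}+\frac{8N^2\Delta}{kGw^2}+\frac{12N}{Gw}\le\frac w2.$$
Now (16) gives $\langle\ell\rangle\le7w$, which proves (a).

*Step 5: individual payoffs.* Let $q=\lambda^*/N$ and $\lambda=s-s_n$. If player $n$ went with probability $q$ in week $t$, she would expect to earn
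$$q\alpha_n-q\,\mathbf 1[\lambda\ge c]+\frac{\lambda-q(N-1)}{N-1}\,\varphi^t(\lambda)-q\,\frac{N-1-\lambda}{N-1}\,\big(\varphi^t(\lambda+1)-\varphi^t(\lambda)\big). \tag{19}$$

Write $B=b_+(s)+b_-(s)$. Then $wB\le Y+2$, since either $|s-\lambda^*|\ge w$ or both bounds in (14) apply. We also have $\mathbf 1[\lambda\ge c]\le X$ and
$$|\lambda-q(N-1)|\le|s-\lambda^*|+1,\qquad |s-\lambda^*|\le3w+NX.$$
Lemma 7.1 and (13) give
$$|\varphi^t(\lambda)|\le64+2B,\qquad N\,|\varphi^t(\lambda+1)-\varphi^t(\lambda)|\le\frac Nw+\frac{wB}2+122NX.$$
It follows that $N$ times (19) is at least $\lambda^*\alpha_n-O(w+Y+NX)$. By Step 4, the error term has long-run average $O(w)$. The player's average payoff falls short of the average of (19) by at most $R_n(T)/T$. Since $\lambda^*\ge c-4w$ and $N\varepsilon\le w$, claim (b) follows. $\square$

Theorems 5.3, 6.1 and 8.1 together give the result announced in the introduction.

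**Corollary 8.3** *For $k\ge1$, $G\ge32$, $0\le\Delta\le1$ and $0\le\varepsilon\le1/G$, the least worst-case loss of a fair mechanism with recall $k$ and stakes at most $G$ is $\Theta(\Phi)$.*

*In particular, let $\Delta=1$ and $\varepsilon=0$, and let $G\ge32$ be constant. The least loss is $\Theta(N^{2/3})$ for $k=1$. It is $O(\sqrt{N\ln N})$ iff $k=\Omega(\sqrt N/(\ln N)^{3/2})$.*

For $k=1$ and $\varepsilon=0$, the limit distributions of play are the coarse correlated equilibria of the weekly game. With two actions, these are its correlated equilibria. The last result shows that the loss $N^{2/3}$ cannot be detected by studying Nash equilibria.

**Theorem 8.4** *Let $k=1$, $\Delta=1$ and $G=32$. Under the averaged fee with margin $w=\lceil30\sqrt{N\ln N}\rceil$, every Nash equilibrium of the weekly game has expected loss $O(\sqrt{N\ln N})$, for all values in $[0,1]$. No fair one-week mechanism achieves a smaller order.*

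**Proof 8.5** Let player $n$ attend with probability $q_n$, and put $m=\sum_nq_n$. By Hoeffding's inequality [8], $|s-m|\le w/4$ with probability at least $1-1/N$.

If $m\ge c-w/2$, the barrier makes every expected price exceed $1$, so nobody attends. If $m\le c-7w$, it makes every expected price negative, so everybody attends. Both conclusions contradict the assumption on $m$. Thus $c-7w<m<c-w/2$, and the bar is crowded with probability at most $1/N$.

Let $\theta=\mathbb Ef(s)$, so that $|\theta|\le G$. By (12) and (13), every player's expected price is within $O(w/N)$ of $\theta$. Since she plays a best reply,
$$\max(\alpha_n-\theta,0)-q_n(\alpha_n-\theta)=O(w/N).$$
Using $\mathrm{OPT}\le\theta c+\sum_n\max(\alpha_n-\theta,0)$, the expected loss is at most $O(w)+\theta(c-m)+1=O(w)$.

Conversely, for any fair one-week mechanism and $\alpha=1$, the feasible $q$ in Proof 4.4 is a symmetric Nash equilibrium. Lemma 5.1(b) bounds its loss from below. $\square$

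## 9. Conclusion

This paper determined, up to constant factors, the efficiency that fair fees with finite recall and bounded stakes can guarantee in SFBP. With unknown values and constant stakes, fees based on the current week lose order $N^{2/3}$ against the worst no-regret learners. Recalling $k$ weeks divides this loss by $k^{1/3}$, until it reaches the level $\sqrt{N\ln N}$ forced by independent randomization.

The lower bounds concern the whole class of no-regret learners and are attained by scripted ones. They do not assert that exponential weights, or any other particular algorithm, performs this badly. They also leave open the best use of recall against agents whose regret vanishes conditionally on the posted fee schedule.
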